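# The Northwest corner rule under random costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

How close to the optimum can the Northwest corner rule come on a typical cost matrix, if the rows and columns may be permuted once the costs are known? And does the answer depend on the supplies and demands?

We fix arbitrary supplies $a_i$ and demands $b_j$ with total 1, and draw the costs independently from the uniform distribution on $[0,1]$ or from the exponential distribution with mean 1. We show that the expected cost under the best permutation is within an absolute constant factor of the expected optimum, and that both are of order $\sum a_i^2+\sum b_j^2$. If the largest supply and the largest demand tend to zero, then these bounds also hold with high probability. The constant-factor result extends to all cost distributions that satisfy a doubling condition. An example with exponential costs shows that the factor cannot be lowered to $1+o(1)$, and that permuting the columns alone does not suffice.

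**Keywords:** Transportation problem; Northwest corner rule; probabilistic analysis; spread distribution; sum matrix.

## 1 Introduction

An instance of the transportation problem consists of $m$ sources with supplies $a_i>0$, of $n$ sinks with demands $b_j>0$, and of a cost matrix $C=(c_{i,j})$. We always scale so that $\sum_i a_i=\sum_j b_j=1$, and we write OPT for the value of the linear program

$$\begin{array}{lll}\min & \sum_{i,j} c_{i,j}\,x_{i,j} & \\ \text{s.t.} & \sum_j x_{i,j}=a_i & \text{for all } i\\ & \sum_i x_{i,j}=b_j & \text{for all } j\\ & x_{i,j}\ge 0 & \text{for all } i,j.\end{array}$$

The *Northwest corner rule* can be described geometrically. Cut $[0,1)$ into consecutive intervals of lengths $a_1,\ldots,a_m$, and a second time into consecutive intervals of lengths $b_1,\ldots,b_n$. The rule sets $x_{i,j}$ to the length of the overlap between the intervals of source $i$ and sink $j$. By a theorem of Hoffman [6], this solution is optimal for Monge matrices.

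The outcome depends on the order of the sources and sinks. We write NW for the smallest cost that the rule attains over all $m!\,n!$ permutations of the instance. Klinz & Woeginger [7] proved that it is NP-complete to decide whether $\mathrm{NW}=\mathrm{OPT}$. They also proved that all permutations are optimal exactly when $C$ is a *sum matrix*, that is, of the form $c_{i,j}=u_i+v_j$; see Ćustić & Klinz [3] for related characterizations. Example 1.2 in [7] is a $3\times4$ instance with $\mathrm{OPT}=0<\mathrm{NW}$, so no multiplicative guarantee holds for all cost matrices. Is this behavior exceptional or typical?

> Problem: Best Permutation under Random Costs
>
> Instance: Supplies and demands chosen by an adversary, and costs that are afterwards drawn independently from a fixed distribution.
>
> Question: Is NW within a constant factor of OPT?

We represent the costs as $c_{i,j}=f(\xi_{i,j})$, where the $\xi_{i,j}$ are independent exponential variables with mean 1. Throughout, $f:(0,\infty)\to(0,\infty)$ is non-decreasing and satisfies the *doubling condition*

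$$f(2y)\le D\,f(y)\qquad\text{for all } y>0, \tag{1}$$

where $D=2^\gamma$ for some integer $\gamma\ge1$. The exponential distribution ($f(y)=y$) and the uniform distribution ($f(y)=1-\mathrm e^{-y}$) both have $D=2$. All positive powers of such variables are covered as well. We put

$$\Phi=\sum_{i=1}^m a_if(a_i)+\sum_{j=1}^n b_jf(b_j).$$

Our main result, Theorem 4.4, answers the question positively. There is a constant $K$ that depends only on $D$, such that for all dimensions, all supplies and all demands

$$\Phi/K\;\le\;\mathbb E[\mathrm{OPT}]\;\le\;\mathbb E[\mathrm{NW}]\;\le\;K\,\Phi. \tag{2}$$

If the largest supply and the largest demand tend to zero, then OPT and NW themselves obey these bounds with probability tending to 1.

**Example 1.1** *Take $n-1$ sources with supply $1/(n-1)$, take $n$ sinks with demand $1/n$, and let $f(y)=y$. Every fixed permutation has expected cost 1, whereas by (2) the best permutation has expected cost $\Theta(1/n)$. We will see that permuting only the columns leaves a cost of $\Omega(1/\sqrt n)$, and that $\mathbb E[\mathrm{NW}]/\mathbb E[\mathrm{OPT}]$ stays bounded away from 1 as $n\to\infty$.*

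What was known before? If all supplies and demands equal $1/n$, then $\mathrm{NW}=\mathrm{OPT}$ and we have the random assignment problem. Its order of magnitude was found by Walkup [10], and its limit constant by Aldous [1]. For general supplies and demands and uniform costs, the inequality of Dyer, Frieze & McDiarmid [4] bounds $\mathbb E[\mathrm{OPT}]$ by the sum of the $m+n$ largest entries of any fixed feasible solution. That inequality rests on LP duality, and it does not apply to NW.

A tool that needs no duality is Theorem 1.7 of Frankston, Kahn, Narayanan & Park [5]. Suppose that a family of sets of size at most $k$ carries a distribution under which every set $S$ is contained in the random member with probability at most $p^{|S|}$. Then under uniform costs the cheapest member has expected cost $O(kp)$. Neither of these two bounds sees the right scale when the supplies are uneven.

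**Example 1.2** *Take one source with supply $1/\sqrt n$, and $n$ further sources that share the remaining supply equally. Take $n$ sinks with demand $1/n$, and uniform costs. The first row of a feasible solution has $n$ entries with sum $1/\sqrt n$, so the bound from [4] is at least $1/\sqrt n$. At least $\sqrt n$ of these entries are positive, which forces $p\ge1/\sqrt n$ for the supports of feasible solutions. Hence [5] together with $x_{i,j}\le 1/n$ gives nothing better. By (2), both $\mathbb E[\mathrm{OPT}]$ and $\mathbb E[\mathrm{NW}]$ are $\Theta(1/n)$.*

Our proof has two ingredients. Section 2 constructs a random permutation whose Northwest corner solution is well spread over the cells, with a separate parameter for every cell. Section 3 extends the expectation bound of [5] to such parameters, and to objective functions whose weights depend on the chosen solution.

The method of Section 3 comes from the work on Talagrand's selector process conjecture by Park & Pham [8], by Bednorz, Martynek & Meller [2], and in particular by Pham [9]. These papers find a solution that has much of its weight on cheap elements. In a minimization problem the remaining weight has to be paid for as well, so we need one solution that behaves well at all cost levels simultaneously.

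Section 4 combines the two ingredients, and Section 5 analyzes Example 1.1.

## 2 A well-spread random permutation

This section does not involve the costs. Given positive numbers $p=(p_g)$ indexed by a finite set $G$, we call a random subset of $G$ *$p$-spread* if it contains each fixed $S\subseteq G$ with probability at most $\prod_{g\in S}p_g$.

Sources and sinks are called *items*, and they form the two *sides* of the instance. The *size* $|v|$ of an item $v$ is its supply or demand. Let $\mu$ be the smallest number such that, on each side, the items of size at most $\mu$ have total size at least $1/2$. We put

$$N=\left\lceil \frac1{4\mu}\right\rceil\qquad\text{and}\qquad q_{i,j}=\max\{a_i,b_j,\mu\}.$$

Note that $(N-1)\mu<1/4$ and $1/N\le4\mu$.

On each side we add dummy items of size 0 until the number of items is a multiple of $N$. We sort the side by non-increasing size, and cut it into *classes* of $N$ consecutive items. An *arrangement* distributes each side over $N$ numbered *blocks*, so that every block receives exactly one item from every class of that side. A *slot* is a pair of a block and a class on the same side.

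An arrangement orders each side, first by block and then by class. After deleting the dummies, this is a permutation of the instance. We choose the arrangement uniformly at random. Thus every class is assigned to the blocks by an independent uniform bijection.

**Observation 2.1** *In every arrangement, every block has total size at least $1/(4N)$.*

*Proof.* Consider the sources, sorted as $a_1\ge a_2\ge\cdots$ and continued by zeros. The smallest size in class $c$ is $a_{cN}$, and $Na_{cN}\ge a_{cN}+\cdots+a_{cN+N-1}$. Hence every block has size at least $\frac1N\sum_{i\ge N}a_i$. Counting only the sources of size at most $\mu$, we get $\sum_{i\ge N}a_i\ge 1/2-(N-1)\mu\ge1/4$. The sinks are treated in the same way. □

The *start* of an item is the total size of the items before it on its side. We merge the two ordered sides, including the dummies, into a single sequence called the *sweep*. In the sweep, a source precedes a sink if and only if its start is at most the start of the sink. The *parent* of an item is the last item of the opposite side that precedes it in the sweep, if there is one. The *children* of an item therefore form a consecutive run directly behind it. The *offset* of a child is the number of its block minus the number of the block of the first child in this run.

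**Observation 2.2** *Every arrangement has the following properties.*

*(a) The first $k-1$ items of the sweep determine the slot of the $k$th item.*

*(b) If the Northwest corner rule sets $x_{i,j}>0$, then one of source $i$ and sink $j$ is the parent of the other.*

*(c) The offset of a child of $u$ lies between $0$ and $4N|u|+1$.*

*Proof.* (a) The items listed so far determine the next slot and the next start on both sides.

(b) Let $u$ be the earlier and $v$ the later of the two items in the sweep. Their intervals overlap, so $v$ starts strictly before the interval of $u$ ends. Hence $v$ precedes all later items on the side of $u$.

(c) All children of $u$ start in the closed interval of length $|u|$ that belongs to $u$. If a child has offset $r\ge1$, then $r-1$ complete blocks lie between it and the first child. Observation 2.1 gives $(r-1)/(4N)\le|u|$. □

**Lemma 2.3** *Let $U$ be a set of items, and for every $v\in U$ let $\pi(v)$ be an item of the opposite side. The probability that every $v\in U$ has parent $\pi(v)$ is at most $\prod_{v\in U}4\mathrm e\,(|\pi(v)|+2\mu)$.*

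*Proof.* We encode each arrangement with these parents by two pieces of information. For every class, we record the relative order of its members outside $U$. For every $v\in U$, we record its offset.

Suppose that two different arrangements receive the same code, and let $k$ be the first position at which their sweeps differ. By Observation 2.2(a), the two sweeps use the same slots at all positions up to and including $k$.

If neither of the two items at position $k$ belongs to $U$, then each of them is the first member of the class of that slot, in the recorded order, that has not yet appeared. So the two items coincide, a contradiction.

Otherwise one of the sweeps has an item $v\in U$ at position $k$. Then $\pi(v)$ stands at the same position $k'<k$ in both sweeps. Its first child stands at position $k'+1\le k$, and hence lies in the same block in both. As the offsets of $v$ agree, $v$ has the same slot in both arrangements. So $v$ stands at position $k$ in both sweeps, which again is a contradiction.

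The encoding is therefore injective. Let $k_c$ be the number of members of $U$ in class $c$. By Observation 2.2(c), the probability in question is at most

$$\prod_c\frac{(N-k_c)!}{N!}\;\prod_{v\in U}\bigl(4N|\pi(v)|+2\bigr),$$

where $c$ runs over the classes of both sides. The claim follows from $N!/(N-k_c)!\ge(N/\mathrm e)^{k_c}$ and $1/N\le4\mu$. □

**Theorem 2.4** *For all supplies and demands, the support of the Northwest corner solution of the random arrangement is $p$-spread, where $p_{i,j}=128\,q_{i,j}$.*

*Proof.* Fix a set $S$ of cells. If $S$ lies in the support, then by Observation 2.2(b) every cell in $S$ joins a child to its parent. We sum over the $2^{|S|}$ ways of deciding which item is the child. A choice that gives two parents to one item has probability 0, and Lemma 2.3 applies to all other choices. The total is at most

$$\prod_{(i,j)\in S}4\mathrm e\,(a_i+b_j+4\mu)\;\le\;\prod_{(i,j)\in S}128\,q_{i,j}.\qquad\square$$

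## 3 The weighted minimization bound

In this section $G$ is an arbitrary finite set, the numbers $p_g$ are positive, and the $\xi_g$ are independent exponential variables with mean 1. We put $\rho=2D$ and $L=32\rho=2^{\gamma+6}$. The *level* $\ell(g)$ of $g\in G$ is the smallest integer $s\ge1$ with $\xi_g\le L2^sp_g$.

The values of $\xi_g$ that give level $s$ form an interval of length at least $L2^{s-1}p_g$. On this interval the density of $\xi_g$ is at least $\exp(-L2^sp_g)=\Pr[\ell(g)>s]$. Hence

$$p_g\,\Pr[\ell(g)>s]\;\le\;\frac{\Pr[\ell(g)=s]}{L2^{s-1}}. \tag{3}$$

A *list* is a sequence of distinct elements of $G$, with positions numbered from 1. The next lemma finds a list in which high levels are rare in every initial segment. The repairs in its proof, and the step that raises one label, are adapted from the towers of minimum fragments in [9]. The parameter $h$ is only needed for the high-probability statement, and the reader may first take $h=0$. We put $\varepsilon_h=(h+2)2^{-h-3}$.

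**Lemma 3.1** *Let $\mathcal L$ be a family of lists, and let $\Lambda$ be a random member of $\mathcal L$ whose set of entries is $p$-spread. Let $h\ge0$ be an integer. With probability at least $1-\varepsilon_h$, some list in $\mathcal L$ has the following property: For all $s,i\ge1$ with $\max\{s,i\}>h$, its $i$th entry of level greater than $s$, if it exists, stands at position at least $\rho^si$.*

*Proof.* We draw $\Lambda$ independently of the $\xi_g$. A *labeling* is a map $z:G\to\{1,2,\ldots\}$. A *profile* is a sequence $t=(t_1,t_2,\ldots)$ of non-negative integers with finite sum $\tau$. Its partial sums are denoted $\tau_s=t_1+\cdots+t_s$. A list *fits* $(z,t)$ if it satisfies this condition:

> (F) For all $s,i\ge1$ with $\max\{s,\tau_s+i\}>h$, the $i$th entry with label greater than $s$, if it exists, stands at position at least $\rho^s(\tau_s+i)$.

Note that (F) becomes weaker when the partial sums decrease.

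For a labeling $z\le\ell$, let $T=\{g:z(g)<\ell(g)\}$, let $T_s=\{g\in T:z(g)=s\}$, and let $t_s=|T_s|$. We call $z$ a *repair* if all elements of $T$ occur in $\Lambda$ and some list in $\mathcal L$ fits $(z,t)$. Repairs exist: if $z=1$ on $\Lambda$ and $z=\ell$ elsewhere, then $\Lambda$ itself fits. We choose a repair that maximizes $\sum_gz(g)$. If it has $T=\emptyset$, then the conclusion of the lemma holds. So it suffices to bound the probability that $T\ne\emptyset$.

*Step 1: Locating the set $T$.* Let $\lambda\in\mathcal L$ be any list that fits $(z,t)$, and let $g\in T_s$. We claim that

(a) $\max\{s,\tau_s\}>h$, and

(b) $g$ occurs in $\lambda$ at a position smaller than $\rho^s\tau_s$.

Suppose that (a) or (b) fails, and raise the label of $g$ to $s+1$. The new labeling is still at most $\ell$. The sum $\tau_s$ drops by one, and no partial sum increases. For $r\ne s$ the set of elements with label greater than $r$ does not change. Hence $\lambda$ still satisfies (F) at all indices other than $s$. If $g$ does not occur in $\lambda$, then it satisfies (F) at index $s$ as well.

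So assume that $g$ occurs in $\lambda$, and consider the entries with label greater than $s$. For $i\ge2$, the new $i$th entry stands no earlier than the old $(i-1)$th entry. Since $(\tau_s-1)+i=\tau_s+(i-1)$, it meets its requirement. For $i=1$ there is no requirement if (a) fails. If (a) holds, then the required position is $\rho^s\tau_s$. The old first entry meets this bound by (F), and $g$ meets it because (b) fails.

Thus the new labeling is a repair with a larger sum of labels. This contradiction proves (a) and (b).

*Step 2: Few candidates.* For every pair $(z,t)$ that some list in $\mathcal L$ fits, we fix one such list in advance. Let $B_s(z,t)$ be the set of its entries that have label $s$ and a position smaller than $\rho^s\tau_s$. By (b), our repair satisfies $T_s\subseteq B_s(z,t)$. We claim that

$$|B_s(z,t)|\le\rho\,\max\{h,\tau\}. \tag{4}$$

This is clear for $s=1$. Let $s\ge2$, and suppose that $i=|B_s(z,t)|$ exceeds $h$. Then the $i$th entry with label greater than $s-1$ stands before position $\rho^s\tau_s$. By (F) its position is at least $\rho^{s-1}i$. Hence $i<\rho\tau_s$, and (4) follows.

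*Step 3: The union bound.* Fix such a pair $(z,t)$, and fix sets $T_s\subseteq B_s(z,t)$ with $|T_s|=t_s$ and with union $T$. These data can only describe our repair if $T$ lies in $\Lambda$, if $\ell>z$ on $T$, and if $\ell=z$ outside $T$. By independence, by the spread condition, and by (3), this event has probability at most

$$\Pr[\ell=z]\;\prod_s\,(L2^{s-1})^{-t_s}.$$

By (4), there are at most $(\rho\max\{h,\tau\})^{t_s}/t_s!$ choices for $T_s$. We sum over these choices and then over $z$. This shows that a given profile $t$ occurs with probability at most

$$\prod_s\frac1{t_s!}\left(\frac{2^{-s}\max\{h,\tau\}}{16}\right)^{t_s}.$$

By the multinomial theorem, the profiles with a given sum $\tau>h$ together contribute at most $(\tau/16)^\tau/\tau!\le(\mathrm e/16)^\tau\le5^{-\tau}$. If $1\le\tau\le h$, then (a) forces $t_s=0$ for all $s\le h$, and the contribution is at most $(h2^{-h}/16)^\tau/\tau!$. Altogether,

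$$\Pr[T\ne\emptyset]\;\le\;\frac{5^{-h}}4+\exp\!\left(\frac{h2^{-h}}{16}\right)-1\;\le\;\frac{2^{-h}}4+\frac{h2^{-h}}8\;=\;\varepsilon_h.\qquad\square$$

**Theorem 3.2** *Let $\mathcal X$ be a finite set of non-negative vectors in $\mathbb R^G$, and suppose that some random member of $\mathcal X$ has $p$-spread support. Let $f$ satisfy (1), and put*

$$Z=\min_{x\in\mathcal X}\sum_gx_gf(\xi_g),\qquad W=\max_{x\in\mathcal X}\sum_gx_gf(p_g),\qquad\kappa=D^{\gamma+7}.$$

*(i) For an integer $h\ge0$, let $w_h$ be the largest value $x_gf(p_g)$ with $x\in\mathcal X$ and $\ell(g)\le h+1$, and let $w_h=0$ if there is no such $g$. With probability at least $1-\varepsilon_h$,*

$$Z\le2\kappa W+\kappa h^2D^hw_h.$$

*(ii) We have $\mathbb E[Z]\le2\kappa W$.*

*Proof.* (i) For every $x\in\mathcal X$, we list its support in non-increasing order of the *weights* $x_gf(p_g)$. We apply Lemma 3.1 to these lists, and consider a vector $x$ whose list has the property stated there. By (1), an entry of level $s+1$ satisfies

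$$x_gf(\xi_g)\le x_gf(2^{\gamma+7+s}p_g)\le\kappa D^s\,x_gf(p_g). \tag{5}$$

For $1\le s\le h$, we call an entry of level $s+1$ *exceptional* if it is among the first $h$ entries of level greater than $s$. There are at most $h^2$ exceptional entries. By (5), they together cost at most $\kappa h^2D^hw_h$.

For $s\ge0$, let $A_s$ be the set of non-exceptional entries of level $s+1$. The $i$th member of $A_s$ stands at position at least $\rho^si$. This is trivial for $s=0$, and it follows from the lemma for $s\ge1$. So $A_s$ makes up at most a fraction $\rho^{-s}$ of every initial segment of the list.

A non-increasing sequence of non-negative weights is a non-negative combination of the indicator vectors of initial segments. Hence $A_s$ has weight at most $\rho^{-s}W$. By (5), the non-exceptional entries cost at most $\kappa W\sum_{s\ge0}(D/\rho)^s=2\kappa W$.

(ii) Take $R$ disjoint copies of $G$ with independent variables $\xi_g$, and apply (i) with $h=0$ to the product $\mathcal X^R$. The spread condition holds for the product distribution. The minimum is a sum of $R$ independent copies of $Z$, and $W$ is replaced by $RW$. Thus for every $R$, the average of these copies is at most $2\kappa W$ with probability at least $3/4$. The law of large numbers for non-negative variables yields $\mathbb E[Z]\le2\kappa W$. □

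## 4 The constant-factor result

We now return to the transportation problem. By the minimality of $\mu$, on one of the two sides the items of size at least $\mu$ have total size greater than $1/2$. Hence

$$f(\mu)\le2\Phi. \tag{6}$$

Theorem 3.2 replaces the random costs by the deterministic costs $f(p_{i,j})$, at the price of replacing the best solution by the worst one. In our situation this loses little, because the deterministic costs are bounded by a sum matrix.

**Observation 4.1** *With $p_{i,j}=128\,q_{i,j}$, every feasible solution $x$ satisfies $\sum_{i,j}x_{i,j}f(p_{i,j})\le3D^7\Phi$.*

*Proof.* By (1) we have $f(p_{i,j})\le D^7\bigl(f(a_i)+f(b_j)+f(\mu)\bigr)$. Under the sum matrix on the right, every feasible solution costs $D^7(\Phi+f(\mu))$. Now use (6). □

Let $\Delta$ be the largest size of an item. The fluctuations in both the lower and the upper bound will be controlled by

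$$\Psi=\sum_{i,j}q_{i,j}\,\bigl(f(q_{i,j})\min\{a_i,b_j\}\bigr)^2.$$

**Lemma 4.2** *For every integer $r\ge0$ we have $\Psi\le(4\Delta+2^{-r}+D^r\Delta)\,\Phi^2$. In particular, for fixed $D$ the ratio $\Psi/\Phi^2$ tends to 0 uniformly as $\Delta\to0$.*

*Proof.* We have $\min\{a_i,b_j\}^2\le a_ib_j$ and $\mu\le\Delta$. By (6), the cells with $q_{i,j}=\mu$ therefore contribute at most $\mu f(\mu)^2\le4\Delta\Phi^2$.

In every other cell, let $y$ be the larger and $y'$ the smaller of the two sizes. Such a cell contributes $yf(y)^2(y')^2$.

If $y'\le2^{-r}y$, then the contribution is at most $2^{-r}(yf(y))^2y'$. Summing first over the smaller and then over the larger item, we get at most $2^{-r}\Phi^2$.

If $y'>2^{-r}y$, then $f(y)\le D^rf(y')$, and the contribution is at most $D^r\Delta\cdot a_if(a_i)\cdot b_jf(b_j)$. These terms add up to at most $D^r\Delta\Phi^2$. □

**Lemma 4.3** *We have $\mathbb E[\mathrm{OPT}]\ge\Phi/(4D)$, and $\Pr[\mathrm{OPT}<\Phi/(8D)]\le32\,\Psi/\Phi^2$.*

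*Proof.* By symmetry we may assume that $\Phi_a=\sum_ia_if(a_i)$ is at least $\Phi/2$. Let $\chi_{i,j}$ be the indicator of the event $\xi_{i,j}\le a_i/2$, which has probability at most $a_i/2$. Put

$$Y=\sum_{i,j}f(a_i)\min\{a_i,b_j\}\,\chi_{i,j}.$$

By (1) we have $c_{i,j}\ge(1-\chi_{i,j})f(a_i)/D$. Every feasible solution has $x_{i,j}\le\min\{a_i,b_j\}$, and so

$$\mathrm{OPT}\ge(\Phi_a-Y)/D.$$

Now $\mathbb E[Y]\le\sum_{i,j}f(a_i)\,b_j\,a_i/2=\Phi_a/2$, which gives the first claim. The variance of $Y$ is at most $\Psi/2$. By Chebyshev's inequality, $\Pr[Y>3\Phi_a/4]\le8\Psi/\Phi_a^2\le32\Psi/\Phi^2$, which gives the second claim. □

**Theorem 4.4** *Let the costs $c_{i,j}=f(\xi_{i,j})$ be independent, where $f$ satisfies (1), and let $K=7D^{\gamma+14}$.*

*(i) For all $m,n$ and all supplies and demands with total 1,*

$$\Phi/K\le\mathbb E[\mathrm{OPT}]\le\mathbb E[\mathrm{NW}]\le K\Phi.$$

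*(ii) For every $\varepsilon>0$ there is a $\delta>0$, depending only on $D$ and $\varepsilon$, with the following property. If in addition all supplies and demands are at most $\delta$, then with probability at least $1-\varepsilon$,*

$$\Phi/K\le\mathrm{OPT}\le\mathrm{NW}\le K\Phi.$$

*Proof.* Let $G$ be the set of cells, and let $\mathcal X$ be the set of Northwest corner solutions under all permutations. By Theorem 2.4, we may apply Theorem 3.2 with $p_{i,j}=128q_{i,j}$. Here $Z=\mathrm{NW}$, and Observation 4.1 gives $W\le3D^7\Phi$. Hence $\mathbb E[\mathrm{NW}]\le6\kappa D^7\Phi\le K\Phi$. Together with Lemma 4.3, this proves (i).

For (ii), fix $h\ge1$ with $\varepsilon_h\le\varepsilon/2$. We call a cell *large* if

$$f(q_{i,j})\min\{a_i,b_j\}>\Phi/(h^2D^h).$$

The values $q_{i,j}$ of the large cells add up to at most $h^4D^{2h}\Psi/\Phi^2$. A cell has level at most $h+1$ with probability at most $L2^{h+1}p_{i,j}=2^{h+14}Dq_{i,j}$. So the probability that some large cell has level at most $h+1$ is at most

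$$2^{h+14}h^4D^{2h+1}\,\Psi/\Phi^2. \tag{7}$$

If there is no such cell, then $w_h\le D^7\Phi/(h^2D^h)$. In that case the bound in Theorem 3.2(i) is at most $7\kappa D^7\Phi=K\Phi$.

By Lemma 4.2, we can choose $\delta$ so that (7) and the failure probability in Lemma 4.3 add up to at most $\varepsilon/2$. This proves (ii). □

For exponential and for uniform costs we have $y/2\le f(y)\le y$ on $(0,1]$. In these two cases, $\mathbb E[\mathrm{OPT}]$ and $\mathbb E[\mathrm{NW}]$ are therefore $\Theta(\sum a_i^2+\sum b_j^2)$ with absolute constants.

## 5 The limits of permuting

In this section we consider the instances of Example 1.1, which have $n-1$ equal sources, $n$ equal sinks, and exponential costs. Whatever the permutation, if we number the items in their permuted order, then the positive entries of the Northwest corner solution are

$$x_{k,k}=\frac{n-k}{n(n-1)}\qquad\text{and}\qquad x_{k,k+1}=\frac k{n(n-1)}\qquad\text{for }k=1,\ldots,n-1. \tag{8}$$

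We use Theorems 1 and 4 of Aldous [1] on the $n\times n$ assignment problem with independent exponential costs of mean 1. The first states that the expected optimal cost tends to $\pi^2/6$. The second states that for every $0<\beta<1$ there is an $\eta(\beta)>0$ with the following property. If assignments $\sigma_n$, which may depend on the costs, differ from the optimal assignment in an expected number of at least $\beta n$ rows, then their expected costs have lower limit at least $\pi^2/6+\eta(\beta)$.

**Lemma 5.1** *We have $\limsup\,(n-1)\mathbb E[\mathrm{OPT}]\le\pi^2/6$ and $\liminf\,(n-1)\mathbb E[\mathrm{NW}]\ge\pi^2/6+\eta(1/6)$.*

*Proof.* For every sink, take a cheapest assignment of the $n-1$ sources to the other $n-1$ sinks. The sum of these $n$ incidence matrices, divided by $n(n-1)$, is a feasible solution. This proves the first claim.

For the second claim, we number the items according to a best permutation. For $r=1,\ldots,n$, let $M_r$ assign source $k$ to sink $k$ if $k<r$, and to sink $k+1$ otherwise. By (8), the average cost of $M_1,\ldots,M_n$ is $(n-1)\mathrm{NW}$.

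We extend $C$ by an $n$th row of fresh exponential costs. Let $r$ and $r'$ be the columns of the smallest and the second smallest entry in this row. Then $(r,r')$ is a uniform pair of distinct indices that is independent of $C$, and both entries have expectation at most $2/(n-1)$. Adding the respective cell to $M_r$ and to $M_{r'}$ gives two assignments for the $n\times n$ matrix. Each has expected cost at most $(n-1)\mathbb E[\mathrm{NW}]+2/(n-1)$.

The two assignments differ in at least $|r-r'|$ rows, and $\mathbb E|r-r'|=(n+1)/3$. So for every $n$, one of the two differs from the optimal assignment in an expected number of at least $n/6$ rows. Aldous's theorem completes the argument. □

**Lemma 5.2** *Fix the order of the rows before the costs are drawn. With probability tending to 1, the Northwest corner rule has cost at least $1/(8\sqrt n)$ under every order of the columns.*

*Proof.* Let $d=2n-2$, and fix an order of the columns. By (8), the cost multiplied by $n-1$ is a linear combination of $d$ independent exponential variables. The product of its coefficients is $P=(n!/n^n)^2\ge\mathrm e^{-d}$.

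The joint density of these variables is at most 1. Hence the probability that the combination is at most $y$ is bounded by the volume of the corresponding simplex, which is $y^d/(d!\,P)\le(\mathrm e^2y/d)^d$.

We take $y=\sqrt n/8$, and sum over the $n!\le(\sqrt n)^d$ orders of the columns. The total is at most $(\mathrm e^2n/(8d))^d$. This tends to 0, since the base tends to $\mathrm e^2/16<1$. □

Here $\Phi=\Theta(1/n)$ and $\Delta\to0$. The two lemmas and Theorem 4.4 thus give the following result.

**Theorem 5.3** *For the instances of Example 1.1, we have $\liminf\mathbb E[\mathrm{NW}]/\mathbb E[\mathrm{OPT}]>1$. If only the columns are permuted, then with probability tending to 1 the best Northwest corner solution exceeds the optimum by a factor of $\Omega(\sqrt n)$.* □

## 6 Conclusions

For independent costs from a fixed distribution with the doubling property, no choice of supplies and demands separates the expected cost of the best permutation from the expected optimum by more than a constant factor. The proof also determines the order of magnitude of both values.

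Our constant $K$ is very large, and we have not tried to optimize it. For exponential costs, the supremum of $\mathbb E[\mathrm{NW}]/\mathbb E[\mathrm{OPT}]$ over all supplies and demands is a finite number greater than 1. What is its value? We also do not know whether the ratio remains bounded without the doubling condition. Finally, Lemma 3.1 is an existence statement. It remains open whether a permutation with expected cost $O(\Phi)$ can be computed in polynomial time.

## References

[1] D.J. Aldous (2001). The $\zeta(2)$ limit in the random assignment problem. *Random Structures & Algorithms 18*, 381–418.

[2] W. Bednorz, R. Martynek, and R. Meller (2022). The suprema of selector processes with the application to positive infinitely divisible processes. Preprint.

[3] A. Ćustić and B. Klinz (2014). The constant objective value property for combinatorial optimization problems. arXiv:1405.6096.

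[4] M.E. Dyer, A.M. Frieze, and C.J.H. McDiarmid (1986). On linear programs with random costs. *Mathematical Programming 35*, 3–16.

[5] K. Frankston, J. Kahn, B. Narayanan, and J. Park (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics 194*, 475–495.

[6] A.J. Hoffman (1963). On simple linear programming problems. In: *Proceedings of Symposia in Pure Mathematics 7*, AMS, Providence, 317–327.

[7] B. Klinz and G.J. Woeginger (2011). The Northwest corner rule revisited. *Discrete Applied Mathematics 159*, 1284–1289.

[8] J. Park and H.T. Pham (2022). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. arXiv:2204.10309.

[9] H.T. Pham (2024). A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540.

[10] D.W. Walkup (1979). On the expected value of a random assignment problem. *SIAM Journal on Computing 8*, 440–442.
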